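\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\title{Relating diffusion score matching to normalizing flow\\ without determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion score matching (DSM) and diffusion Stein discrepancy (DSD) modify two standard training objectives by a matrix-valued weight. Gong and Li showed that when this weight is the inverse Jacobian of a normalizing flow, both become the unweighted objectives of the transformed densities. However, the Stein part of their proof rests on a second-order tensor calculation for the gradient of a log-determinant. In this work, we prove the whole result with no determinant and no second derivative of the flow. Specifically, we apply the chain rule once to a density ratio, which gives the DSM identity, and once to a shrinking bump function, which gives the DSD identity. The only integration by parts is against an affine function. In consequence, the test functions need neither continuous derivatives nor decay at infinity.
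\end{abstract}

\section{Introduction}
Score matching \citep{hyvarinen} and Stein discrepancy \citep{gorham15} compare a model with data through the gradient of its log density, so they apply even when the normalizing constant is unknown. Their diffusion versions \citep{gorham19,barp} insert a matrix $m(x)$, which can be chosen to cope with heavy tails. The main result of \citet[Theorems 3.1 and 3.2]{gong} explains this matrix: taking $m=(\nabla T)^{-1}$ amounts to passing both model and data through the flow $T$.

Although this statement involves no determinant, its proof begins by introducing one through the formula for a transformed density. For DSM the determinant cancels. For DSD it survives, and most of the proof is spent differentiating it and recognizing the answer as the divergence of $m$. The later score transformation formula of \citet{robbins} is derived in the same way. Related equivalences for Stein variational gradient descent are given by \citet{wang}, \citet{shi} and \citet{bala}.

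In this paper, we use only the defining property of a transformed density, namely that it preserves expectations. Our contributions are the following:
\begin{itemize}
\item We replace the tensor calculation for DSD by one observation. The Stein operator at a point is a limit of expectations, and by the chain rule these expectations are equal in the two spaces.
\item We obtain the DSM identity from the same chain rule. Its original proof was already short, so the saving in this part is small.
\item We cover the full generality of the original statements without a separate approximation step, and also allow flows between arbitrary open sets.
\end{itemize}
The argument adapts two classical descriptions of the divergence, as flux per unit volume and as the negative adjoint of the gradient. Section~\ref{sec:compare} credits these and compares the proofs.

\section{Background: Diffusion Stein operator}
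\subsection{Fisher divergence and Stein discrepancy}
Gradients are column vectors, and $\nabla T$ has entries $\partial T_i/\partial x_j$. For a positive differentiable density $p$ on an open subset of $\R^D$, write $s_p=\nabla\log p$ and $\E_p[h]=\int hp$. We never use that $p$ integrates to one. The \emph{Stein operator} acts on a differentiable vector field $v$ by
\begin{equation}
\cS_p[v]=s_p^\top v+\dv v=\frac{\dv(pv)}{p}.
\label{eq:stein}
\end{equation}
Given a second density $q$, a matrix field $m$ and a family $\cH$ of vector-valued test functions, the \emph{diffusion Fisher divergence} (the quantity DSM minimizes) and the \emph{diffusion Stein discrepancy} are
\begin{equation}
\cF_m(q,p)=\tfrac12\,\E_q\big[\|m^\top(s_p-s_q)\|^2\big],
\qquad
DSD_m(q,p)=\sup_{f\in\cH}\E_q\big[\cS_p[mf]\big].
\end{equation}
The choice $m=I$ gives the Fisher divergence $\cF(q,p)$ and the Stein discrepancy $\cS(q,p)$.

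\subsection{Motivating example: the log-determinant term}
This subsection shows the step we wish to avoid, and is not used later. If $y=T(x)$ and $m=(\nabla T)^{-1}$, the transformed density satisfies $p_Y\circ T=p_X|\det m|$. After substituting this into the Stein operator and expanding, one still has to prove
\begin{equation}
\sum_i m_{ij}\,\partial_i\log|\det m|=\sum_i\partial_i m_{ij},
\qquad j=1,\dots,D.
\label{eq:logdet}
\end{equation}
This is not an identity for general invertible matrix fields. For $m=\mathrm{diag}(1,e^{x_1})$ and $j=1$, the left side is $1$ and the right side is $0$. Thus Jacobi's formula for the derivative of a determinant is not enough. The calculation also needs the symmetry of the second derivatives of $T^{-1}$, which enters \citet[Appendix A]{gong} implicitly, through the trace of a three-index array. In the following, neither fact is needed.

\section{Diffusion matrix as chain rule}
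Let $\cX,\cY\subseteq\R^D$ be open, and let $T:\cX\to\cY$ be a differentiable bijection with differentiable inverse. Set $m=(\nabla T)^{-1}$. Let $p_X,q_X$ be densities on $\cX$ and $p_Y,q_Y$ their images under $T$, all four positive and differentiable. We use two facts about the flow. The first is the definition of the image density:
\begin{equation}
\E_{p_Y}[h]=\E_{p_X}[h\circ T]
\label{eq:push}
\end{equation}
for Borel $h$, where each side exists when the other does, and likewise for $q$. The second is the chain rule for a differentiable scalar function $\psi$ on $\cY$:
\begin{equation}
(\nabla\psi)\circ T=m^\top\nabla(\psi\circ T).
\label{eq:chain}
\end{equation}

\subsection{Transforming DSM using the density ratio}
\begin{theorem}[\citealp{gong}]
\label{thm:dsm}
In the setting above, $\cF(q_Y,p_Y)=\cF_m(q_X,p_X)$.
\end{theorem}
\begin{proof}
Let $r=p_Y/q_Y$. For every Borel $h\ge0$, Eq.~\ref{eq:push} gives
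\[
\E_{p_X}[h\circ T]=\E_{p_Y}[h]=\E_{q_Y}[hr]=\E_{q_X}[(h\circ T)(r\circ T)].
\]
Hence $r\circ T=p_X/q_X$ almost everywhere, and everywhere by continuity. Eq.~\ref{eq:chain} with $\psi=\log r$ now reads $(s_{p_Y}-s_{q_Y})\circ T=m^\top(s_{p_X}-s_{q_X})$. Take squared norms and apply Eq.~\ref{eq:push} for $q$.
\end{proof}

\subsection{Transforming DSD using bump functions}
A \emph{bump at $a$ for $p$} is a family of $C^1$ functions $\varphi_\eps\ge0$, indexed by small $\eps>0$, such that
\begin{enumerate}
\item[(i)] $\E_p[\varphi_\eps]=1$;
\item[(ii)] $\varphi_\eps$ vanishes outside a ball of radius $O(\eps)$ centered at $a$;
\item[(iii)] $\sup\|\nabla\varphi_\eps\|=O(\eps^{-D-1})$.
\end{enumerate}
To construct one, take a smooth compactly supported probability density $\rho$ and divide $\rho((x-a)/\eps)$ by its expectation under $p$, which is asymptotic to $p(a)\eps^D$. Any bump recovers the Stein operator:

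\begin{proposition}
\label{prop:bump}
If $p>0$ and $v$ are differentiable and $\varphi_\eps$ is a bump at $a$ for $p$, then
\[
\cS_p[v](a)=-\lim_{\eps\to0}\E_p\big[v^\top\nabla\varphi_\eps\big].
\]
\end{proposition}
This statement does not involve the flow. It follows by linearizing $pv$ at $a$, which is done in Appendix~\ref{app:bump}.

\begin{theorem}[\citealp{gong}]
\label{thm:dsd}
Suppose also that $T$ is $C^1$, and that $f$ and $mf$ are differentiable for each $f\in\cH$. Then, with $g=f\circ T^{-1}$,
\begin{equation}
\cS_{p_Y}[g](T(a))=\cS_{p_X}[mf](a)\qquad\text{for every }a\in\cX.
\label{eq:op}
\end{equation}
Consequently $\cS(q_Y,p_Y)=DSD_m(q_X,p_X)$, where the left side uses the family $\cH'=\{f\circ T^{-1}:f\in\cH\}$.
\end{theorem}
\begin{proof}
Let $\psi_\eps$ be a bump at $T(a)$ for $p_Y$. Then $\psi_\eps\circ T$ is a bump at $a$ for $p_X$: (i) holds by Eq.~\ref{eq:push}, (ii) because $T^{-1}$ is differentiable at $T(a)$, and (iii) because $\nabla T$ is bounded near $a$. By Eqs.~\ref{eq:push} and~\ref{eq:chain},
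\[
\E_{p_Y}\big[g^\top\nabla\psi_\eps\big]
=\E_{p_X}\big[(mf)^\top\nabla(\psi_\eps\circ T)\big].
\]
As $\eps\to0$, Proposition~\ref{prop:bump} turns this into Eq.~\ref{eq:op}. Apply Eq.~\ref{eq:push} for $q$ and take the supremum over $f$.
\end{proof}

These two theorems contain the original ones. \citet{gong} take $\cX=\cY=\R^D$, twice differentiable $p_X,q_X$, an invertible differentiable $T$ and differentiable test functions. Their formulas further presuppose that $T^{-1}$, $p_Y$, $q_Y$ and, for DSD, the matrix $m$ can be differentiated. When $m$ is differentiable, so is $mf$, and $\nabla T=m^{-1}$ is continuous. All our assumptions therefore hold. If the densities have zeros, we restrict $\cX$ to the open set where both are positive. This set carries all the mass of $q_X$ whenever $s_{p_X}$ is defined $q_X$-almost everywhere.

Moreover, Eq.~\ref{eq:op} holds at every point, so Theorem~\ref{thm:dsd} remains true when $q_X$ is replaced by an empirical measure.

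\subsection{Comparison with earlier proofs}
\label{sec:compare}
Written out with determinants, Eq.~\ref{eq:op} is the classical rule for the divergence of a Piola transform. Here that rule and Eq.~\ref{eq:logdet} are consequences of the proof. Apart from the direct calculation of \citet{gong} and \citet{robbins}, three routes to it should be compared with ours.

\paragraph{KL divergence.} \citet[Theorem 3]{wang} change variables in Stein variational gradient descent by using the invariance of the Kullback--Leibler (KL) divergence. They invoke \citet[Theorem 3.1]{liu}, which expresses the expected Stein operator as a derivative of KL. That theorem is itself proved by differentiating a log-determinant under an integral sign. It also needs finite KL and invertible perturbations $x\mapsto x+\eps v(x)$, which Theorem~\ref{thm:dsd} does not assume.

\paragraph{Flux.} The geometric proof of \citet{marsden}, presented in \citet[Proposition 3.3]{kupferman}, compares the flux out of a small region with the flux out of its image. It uses the divergence theorem on curved domains and the cofactor rule for normals and surface elements. We keep its idea of localization. Replacing the region by a bump removes the surfaces, and the chain rule takes the place of the cofactor rule.

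\paragraph{Duality.} The closest argument is the textbook one that characterizes the divergence by integration against compactly supported functions \citep[e.g.][Chapter 3]{grigoryan}, and our use of Eq.~\ref{eq:chain} comes from it. For $C^1$ vector fields that argument is as short as ours. In Theorem~\ref{thm:dsd}, however, $p_Xmf$ is only differentiable, and its partial derivatives need not be locally integrable. Integrating it by parts and then recovering a pointwise identity would require further work. Shrinking the support avoids both steps, since only the affine part of the field contributes. The use of smooth cutoffs to handle merely differentiable fields in a coordinate-invariant way also has a precedent in the integration theory of \citet{jarnik}.

\section{Conclusion}
In this paper, we gave a first-order proof that DSM and DSD with $m=(\nabla T)^{-1}$ are the ordinary Fisher divergence and Stein discrepancy after the flow $T$. Both identities come from the chain rule and the preservation of expectations. The flow carries density ratios to density ratios and bumps to bumps, so its Jacobian determinant never has to be written down.

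\begin{thebibliography}{14}

\bibitem[Balasubramanian et~al.(2026)]{bala}
Balasubramanian, K., Banerjee, S., and Korba, A.
Uniform-in-time propagation-of-chaos for Stein variational gradient descent.
\emph{arXiv:2607.00149}, 2026.

\bibitem[Barp et~al.(2019)]{barp}
Barp, A., Briol, F.-X., Duncan, A.~B., Girolami, M., and Mackey, L.
Minimum Stein discrepancy estimators.
\emph{arXiv:1906.08283}, 2019.

\bibitem[Gong \& Li(2021)]{gong}
Gong, W. and Li, Y.
Interpreting diffusion score matching using normalizing flow.
\emph{arXiv:2107.10072}, 2021.

\bibitem[Gorham \& Mackey(2015)]{gorham15}
Gorham, J. and Mackey, L.
Measuring sample quality with Stein's method.
In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem[Gorham et~al.(2019)]{gorham19}
Gorham, J., Duncan, A.~B., Vollmer, S.~J., and Mackey, L.
Measuring sample quality with diffusions.
\emph{Annals of Applied Probability}, 29(5):2884--2928, 2019.

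\bibitem[Grigor'yan(2009)]{grigoryan}
Grigor'yan, A.
\emph{Heat Kernel and Analysis on Manifolds}.
American Mathematical Society and International Press, 2009.

\bibitem[Hyv{\"a}rinen(2005)]{hyvarinen}
Hyv{\"a}rinen, A.
Estimation of non-normalized statistical models by score matching.
\emph{Journal of Machine Learning Research}, 6:695--709, 2005.

\bibitem[Jarn{\'\i}k \& Kurzweil(1985)]{jarnik}
Jarn{\'\i}k, J. and Kurzweil, J.
A nonabsolutely convergent integral which admits transformation and can be used for integration on manifolds.
\emph{Czechoslovak Mathematical Journal}, 35(1):116--139, 1985.

\bibitem[Kupferman \& Shachar(2018)]{kupferman}
Kupferman, R. and Shachar, A.
A geometric perspective on the Piola identity in Riemannian settings.
\emph{arXiv:1805.12365}, 2018.

\bibitem[Liu \& Wang(2016)]{liu}
Liu, Q. and Wang, D.
Stein variational gradient descent: A general purpose Bayesian inference algorithm.
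\emph{arXiv:1608.04471}, 2016.

\bibitem[Marsden \& Hughes(1983)]{marsden}
Marsden, J.~E. and Hughes, T.~J.~R.
\emph{Mathematical Foundations of Elasticity}.
Prentice-Hall, 1983.

\bibitem[Robbins(2024)]{robbins}
Robbins, S.
Score change of variables.
\emph{arXiv:2412.07904}, 2024.

\bibitem[Shi et~al.(2021)]{shi}
Shi, J., Liu, C., and Mackey, L.
Sampling with mirrored Stein operators.
\emph{arXiv:2106.12506}, 2021.

\bibitem[Wang et~al.(2019)]{wang}
Wang, D., Tang, Z., Bajaj, C., and Liu, Q.
Stein variational gradient descent with matrix-valued kernels.
\emph{arXiv:1910.12794}, 2019.

\end{thebibliography}

\appendix
\section{Proof of Proposition \ref{prop:bump}}
\label{app:bump}
\begin{proof}
Let $L$ be the affine Taylor approximation of $pv$ at $a$, so that $\dv L$ is the constant $\dv(pv)(a)$. By (ii) and (iii), replacing $pv$ by $L$ in $\int(pv)^\top\nabla\varphi_\eps$ changes the integral by $o(\eps)\cdot O(\eps^{-D-1})\cdot O(\eps^D)=o(1)$. Integration by parts then gives
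\[
-\E_p\big[v^\top\nabla\varphi_\eps\big]
=-\int L^\top\nabla\varphi_\eps+o(1)
=\dv(pv)(a)\int\varphi_\eps+o(1).
\]
By (i) and (ii), $p\varphi_\eps$ is a probability density whose support shrinks to $a$. Hence $\int\varphi_\eps=\int(1/p)\,p\varphi_\eps\to1/p(a)$, and the limit is $\cS_p[v](a)$ by Eq.~\ref{eq:stein}.
\end{proof}

\end{document}
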